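\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}

\begin{document}

\title{Tolerant Quantum Junta Testing with Few Bits per Query}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
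Chen, Li and Luo showed that $O\big(\frac{k\log k}{\epsilon^2\rho(1-\rho)^k}\big)$ queries suffice to tell unitaries $\frac{\sqrt\rho}{8}\epsilon$-close to a quantum $k$-junta from unitaries $\epsilon$-far from all of them. Their tester extracts one classical bit from each query, whereas the later polynomial-query tester of Bao et al.\ records a whole Pauli string. We determine how far the trade-off can be improved when bits are scarce. In our model a quantum device, reset after every query, exchanges at most $b$ classical bits per query with a classical controller, and shared randomness is free. Let $L=\min\{\sqrt{\rho k},\rho k/b\}$. We give a non-adaptive tester in which the factor $(1-\rho)^{-k}$ is replaced by $2^{O(L)}$. We prove that $2^{\Omega(L)}$ queries are necessary in this model, even with adaptivity and access to $U^\dagger$, for large $k$, at least $2k$ qubits, and $2^{-k/10}\le\epsilon\le1/2$. Thus the optimal exponent for one-bit testers is $\Theta(\sqrt{\rho k})$. For constant $\rho$ and $\epsilon\le 1/2$, polynomially many queries suffice exactly when $b=\Omega(k/\log k)$. The lower bound also holds for testers that keep only $b$ classical bits of memory between queries.
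\end{abstract}

\section{Introduction}

Deciding whether an unknown quantum evolution involves only a few qubits is far cheaper than reconstructing it. A unitary is a \emph{quantum $k$-junta} if it acts as the identity outside some $k$ of its $n$ qubits, and this property can be tested with a number of queries independent of $n$ \cite{Wan11,CNY23}. Real devices are noisy, so one would like the test to be \emph{tolerant} \cite{PRR06}: it should also accept unitaries that are merely close to a junta.

Chen, Li and Luo \cite{CLL24} gave the first tolerant tester. It has a parameter $\rho$, and it pays a factor $(1-\rho)^{-k}\ge e^{\rho k}$ in queries for tolerance proportional to $\sqrt\rho$. Bao, Liu, Yao, Ye and Zhang \cite{BLY26} later obtained constant tolerance with $O(k\log k)$ queries. Both testers prepare a Choi state and measure it in the Bell basis. They differ in what they keep. The first keeps one bit, which says whether a random set of qubits was disturbed. The second keeps the whole outcome. We ask whether the exponential factor is the price of the short outcome, and how long the outcome must be to avoid it.

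\paragraph{Testers with Limited Bandwidth.}
We use an interactive version of the model of distributed inference under communication constraints \cite{ACT20,DSW26}.

\begin{definition}[Bandwidth and memory]\label{def:model}
A $q$-query tester of \emph{bandwidth} $b$ consists of a quantum \emph{device} and a classical \emph{controller}. They share a random string of unlimited length and run $q$ sessions.
\begin{itemize}
\item The device enters session $i$ knowing only $i$ and the shared string. It makes one query to $U$. Before and after the query it may apply arbitrary quantum operations, with any number of ancillas.
\item During the session the two parties exchange at most $b$ classical bits in total, in any number of rounds. Who speaks next, and when the session ends, is determined by $i$, the shared string and the bits already sent in the session.
\item The controller has unlimited memory and computing power. Its messages may depend on all earlier sessions, and it makes the final decision.
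\end{itemize}
A tester has \emph{memory} $b$ if it is a single quantum machine that carries only $b$ classical bits from each one-query session to the next. It may read a random string and the session number for free.
\end{definition}

The tester of \cite{CLL24} has bandwidth $1$, since its random choices can be read from the shared string. A tester with memory $b$ has bandwidth $2b$: the controller sends the memory at the start of a session and receives it at the end, with the decision sent in its place in the last session.

\subsection{Our result}

We keep the parameters of \cite{CLL24}. The distance is defined in Section~\ref{sec:prelim}.

\begin{problem}\label{prob:main}
Let $k\ge1$ and $\epsilon,\rho\in(0,1)$. Given oracle access to an $n$-qubit unitary $U$, accept if $U$ is $\frac{\sqrt\rho}{8}\epsilon$-close to a quantum $k$-junta, and reject if $U$ is $\epsilon$-far from all quantum $k$-juntas. The answer must be correct with probability at least $2/3$.
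\end{problem}

\begin{theorem}\label{thm:main}
Let $b\ge1$ be an integer and put
\[
L=\min\Big\{\sqrt{\rho k},\ \frac{\rho k}{b}\Big\}.
\]
\begin{enumerate}
\item[(a)] Problem~\ref{prob:main} has a tester of bandwidth $b$ that makes $O\big(\frac{k\log(2k)}{\epsilon^2\rho}\big)\cdot2^{O(L)}$ queries. It is non-adaptive, it queries only $U$, and its controller sends nothing.
\item[(b)] There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$, all $n\ge2k$ and all $2^{-k/10}\le\epsilon\le1/2$. Every tester of bandwidth $b$ for Problem~\ref{prob:main} makes at least $\frac1{20}2^{cL}$ queries. This is true even if each query may be any of $U,U^\dagger,U^{T},\overline U$, possibly controlled.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:poly}
Fix $\epsilon\in(0,1/2]$, let $n\ge2k$, and let $\rho$ and $b$ depend on $k$.
\begin{enumerate}
\item[(a)] Problem~\ref{prob:main} has a $\mathrm{poly}(k)$-query tester of bandwidth $b$ if and only if
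\[
\rho=O\Big(\frac{(b+\log k)\log k}{k}\Big).
\]
\item[(b)] The same condition is necessary for a $\mathrm{poly}(k)$-query tester with memory $b$. For $\rho\le1/k$, memory $O(\log k)$ and $\mathrm{poly}(k)$ queries suffice.
\end{enumerate}
\end{corollary}

We make three remarks.

(i) For $b=1$, the exponent $\rho k$ of \cite{CLL24} can be lowered to order $\sqrt{\rho k}$ and no further. The improved tester uses the same influence estimator as theirs. With polynomially many queries and constant $\epsilon$, their tolerance is of order $\epsilon\sqrt{(\log k)/k}$. The best possible at bandwidth $1$ is of order $\epsilon(\log k)/\sqrt k$.

(ii) Standard junta testing needs only polynomially many queries at bandwidth $1$, or with memory $O(\log k)$. At constant $\rho$, a polynomial-query tester needs bandwidth or memory $\Omega(k/\log k)$. So the outcomes used in \cite{BLY26} cannot be compressed below this length, whatever measurement is used.

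(iii) The lower bound concerns the model of Definition~\ref{def:model}: there is one query per session, messages are classical, and bits in both directions are counted. By \cite{BLY26}, no such bound holds for unrestricted testers. We have not optimized the constants.

\subsection{Technique Overview}

A Bell measurement of the Choi state produces a random set $X$ of qubits. For a candidate junta $T$, the influence outside $T$ is the probability that $X$ meets $\overline T$. The device holds $X$, and only the controller can learn about $T$. Each session is therefore an instance of set disjointness.

\begin{enumerate}
\item[(i)] \textbf{Combining several biases.} The testers of \cite{BCE19,CLL24} use random sets of a single bias. We take a signed combination of $t$ biases, with coefficients from the Fej\'er kernel. This gains a factor $t^2$ in $\rho$ at cost $2^{O(t)}$, as in the approximate inclusion--exclusion of Linial and Nisan \cite{LN90}. When $b>t$ bits are reported, the gain grows to order $tb$.

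\item[(ii)] \textbf{Protocols are analytic in the intersection density.} We give the two parties random sets whose intersection has density proportional to $p$, while the law of each set is independent of $p$. The acceptance probability of a $b$-bit protocol is a polynomial in $p$. We show that its modulus is at most $2^{O(b|p|)}$ for small \emph{complex} $p$ (Proposition~\ref{prop:analytic}). This is the main step. A spectral estimate gives only $2^{b}$, which is of no use once $b\gg\sqrt{\rho k}$.

\item[(iii)] \textbf{Hard unitaries.} We construct two distributions of $p$ with $t$ equal moments. The event $p\neq0$ is far more likely under one than under the other. By (ii), one session distinguishes them with advantage at most $2^{-t}$. We store many random sets in a unitary and scramble their addresses, so that each query behaves like a fresh sample.
\end{enumerate}

\subsection{Related Work}

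Table~\ref{tab:related} lists the bounds closest to ours.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.4}
\begin{tabular}{c|c|c}
\hline
\textbf{Bandwidth} & \textbf{Upper bound} & \textbf{Lower bound}\\ \hline
unrestricted, queries to $U$ only & $O(k\log k)$ \cite{BLY26} & $\Omega(k/\log k)$ \cite{BGY26}\\ \hline
$1$ & $\widetilde O(k/\rho)\,(1-\rho)^{-k}$ \cite{CLL24} & $\Omega(k/\log k)$ \cite{BGY26}\\ \hline
$1$ (Theorem~\ref{thm:main}) & $\widetilde O(k/\rho)\,2^{O(\sqrt{\rho k})}$ & $2^{\Omega(\sqrt{\rho k})}$\\ \hline
$b$ (Theorem~\ref{thm:main}) & $\widetilde O(k/\rho)\,2^{O(L)}$ & $2^{\Omega(L)}$\\ \hline
\end{tabular}
\caption{Queries to $U$ needed for Problem~\ref{prob:main}, for a small constant $\epsilon$.}
\label{tab:related}
\end{table}

\paragraph{Testing of Quantum Juntas.}
Standard testers were given by Wang \cite{Wan11} and by Chen, Nadimpalli and Yuen \cite{CNY23}. For small constant $\epsilon$, Bao, Gao and Yao \cite{BGY26} proved that the optimal number of queries is $\Theta(\sqrt k)$ with $U^\dagger$ and $\Theta(k/\log k)$ without it. Their lower bounds carry over to Problem~\ref{prob:main}. We know of no earlier superpolynomial lower bound for it at limited bandwidth or memory. Their work also uses a Fej\'er polynomial, moment matching in the manner of \cite{WY19}, and a randomized addressing unitary that reduces queries to samples. Our unitaries are a variant of this last construction, which builds on \cite{AS07}.

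\paragraph{Tolerant Testing of Boolean Juntas.}
The trade-off in $\rho$ originates with Blais, Canonne, Eden, Levi and Ron \cite{BCE19}. For small constant additive gaps, non-adaptive classical testers need $2^{\widetilde\Theta(\sqrt k)}$ queries \cite{CDL24,NP24}. Quantum advantages were shown in \cite{BLY26} and by Tal and Yuan \cite{TY26}. The lower bounds in these papers are for classical queries and do not apply to a quantum device.

\paragraph{Communication Constraints.}
Inference from samples compressed to a few bits is studied in \cite{SVW16,ACT20}, and for quantum states in \cite{DSW26}. Dagan and Feldman \cite{DF20} proved exponential lower bounds for non-interactive learning in such a model. The linear lower bound for set disjointness is due to \cite{KS92,Raz92,BJKS04}, and Klauck \cite{Kla10} compared the weights of a rectangle at different intersection sizes. From \cite{Raz92,BJKS04} we take the idea of writing the law of a disjoint pair as a mixture of product distributions. Our passage from one coordinate to many follows the usual proof of hypercontractivity \cite{Bec75}.

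\subsection{Discussion}

Three extensions remain open.
\begin{enumerate}
\item What is the trade-off if the device may make several queries per session, or may send qubits?
\item What if the controller's instructions are free and only the replies are counted? This includes adaptively chosen influence estimates, which our lower bound does not cover.
\item Corollary~\ref{cor:poly}(b) determines the best tolerance with polylogarithmic memory up to polylogarithmic factors. Is memory $\widetilde O(k)$ enough for constant tolerance with polynomially many queries?
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} collects the facts we cite. Section~\ref{sec:upper} gives the tester. Section~\ref{sec:rect} proves the inequality for protocols, and Section~\ref{sec:lower} derives the lower bound from it. Corollary~\ref{cor:poly} is proved in Appendix~\ref{app:cor}.

\section{Preliminaries}\label{sec:prelim}

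We write $[n]=\{1,\dots,n\}$ and $\overline T=[n]\setminus T$, and we identify a binary string with its support.

\subsection{Probability}

Besides the Chernoff bound, we use two concentration inequalities.

\begin{fact}[Bernstein's inequality]\label{fact:bern}
Let $\overline\Gamma$ be the average of $q$ independent copies of a real random variable $\Gamma$ with $|\Gamma|\le M$. For $s>0$,
\[
\Pr\big[|\overline\Gamma-\E\Gamma|\ge s\big]\le2\exp\Big(-\frac{qs^2}{2\E\Gamma^2+4Ms/3}\Big).
\]
\end{fact}

\begin{fact}[\cite{MM13}]\label{fact:haar}
Let $V,W$ be independent Haar-random $d\times d$ unitaries. Let $A$ be a real function of $(V,W)$ that is $K$-Lipschitz in each argument for the Frobenius norm. Then $\Pr[|A-\E A|\ge s]\le2e^{-c_0ds^2/K^2}$ for an absolute constant $c_0>0$. In particular $\E|A-\E A|=O(K/\sqrt d)$.
\end{fact}

\subsection{Unitaries and Influence}

The distance between $n$-qubit unitaries is given by
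\[
\dist(U,U')^2=1-2^{-n}\big|\Tr(U^\dagger U')\big|.
\]
Here $\epsilon$-close means distance at most $\epsilon$, and $\epsilon$-far means distance greater than $\epsilon$.

Expand $U=\sum_\sigma\widehat U(\sigma)\sigma$ in Pauli strings. The numbers $|\widehat U(\sigma)|^2$ form a probability distribution. One query samples from it: apply $U$ to halves of $n$ EPR pairs and measure in the Bell basis. The \emph{influence} $\Inf_U[S]$ is the probability that the sampled string acts non-trivially on some qubit of $S$ \cite{MO10,CNY23}. It is monotone in $S$.

\begin{lemma}[{\cite[Lemma 2.8]{CLL24}}]\label{lem:close}
If $U$ is $\epsilon$-close to a unitary that acts only on the qubits in $T$, then $\Inf_U[\overline T]\le2\epsilon^2$.
\end{lemma}

\subsection{Random Partitions}

Assign each qubit independently and uniformly to one of $l=24k^2$ parts. Let $X\subseteq[l]$ be the set of parts on which a sampled Pauli string acts non-trivially. Throughout, $J$ denotes a $k$-element subset of $[l]$, and
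\[
\omega(J)=\Pr[X\not\subseteq J]
\]
is the influence of the parts outside $J$.

\begin{lemma}[{\cite[Lemmas 3.2 and 3.3]{CLL24}}]\label{lem:partition}
If $U$ is $\frac{\sqrt\rho}8\epsilon$-close to a quantum $k$-junta, then for every partition some $J$ has $\omega(J)\le\rho\epsilon^2/32$. If $U$ is $\epsilon$-far from all quantum $k$-juntas, then with probability at least $5/6$ over the partition, every $J$ has $\omega(J)>\epsilon^2/8$.
\end{lemma}

\section{A Tester of Bandwidth \texorpdfstring{$b$}{b}}\label{sec:upper}

From the bits of one session, the controller will compute a score for every $J$. The mean of this score lies between $\frac\rho2\omega(J)$ and $\omega(J)$.

\subsection{A Polynomial That Rises Quickly}

\begin{lemma}\label{lem:fejer}
For every integer $t\ge6$ there are reals $c_1,\dots,c_t$ with $\sum_j|c_j|\le9^t$ such that $P(Y)=\sum_{j=1}^tc_j\big(1-(1-Y)^j\big)$ satisfies
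\[
\min\Big\{\frac12,\frac{t^2Y}{36}\Big\}\le P(Y)\le1\qquad\text{for all }Y\in[0,1].
\]
\end{lemma}

\begin{proof}
Write $Y=\sin^2\phi$ with $\phi\in[0,\pi/2]$, and let $K_t=\big(\frac{\sin t\phi}{t\sin\phi}\big)^2$. We have $\sin t\phi/\sin\phi=Q_{t-1}(\cos\phi)$, where $Q_0=1$, $Q_1(z)=2z$ and $Q_{j+1}=2zQ_j-Q_{j-1}$. By induction $Q_j$ is even or odd, and the absolute values of its coefficients sum to at most $3^j$. Hence $K_t=\sum_{j=0}^{t}c_j(1-Y)^j$ with $c_t=0$ and $\sum_j|c_j|\le9^t$. Since $K_t=1$ at $Y=0$, these coefficients give $P=1-K_t\le1$.

If $t^2Y\ge2$, then $K_t\le1/2$. Otherwise $t\phi\le\frac\pi2t\sqrt Y\le\pi/\sqrt2$. Since $\sin z\ge z/3$ on $[0,\pi/\sqrt2]$, and $K_t=t^{-2}\sum_{j,j'\in[t]}\cos(2(j-j')\phi)$, we get
\[
P(Y)=\frac2{t^2}\sum_{j,j'\in[t]}\sin^2\big((j-j')\phi\big)\ge\frac{2\phi^2}{9t^2}\cdot\frac{t^2(t^2-1)}6\ge\frac{t^2Y}{36}.\qedhere
\]
\end{proof}

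\subsection{The Score of One Session}

In this section set
\[
t=\lceil288L\rceil+6,\qquad w=\max\{1,\lfloor b/t\rfloor\},\qquad M=t\cdot18^t,\qquad\kappa=\Big(1-\frac1{2k}\Big)^k\ge\frac12.
\]
Whichever term attains the minimum in $L$, we have
\begin{equation}\label{eq:tw}
t^2w\ge\max\{t^2,tb/2\}\ge144\rho k.
\end{equation}
A \emph{bucket} is a random subset of $[l]$ that contains each element independently with probability $1/(2k)$. In Algorithm~\ref{alg:session}, the buckets and the index $j$ are independent and come from the shared string.

\begin{algorithm}[ht]
\caption{One session of the tester}\label{alg:session}
\KwIn{Oracle access to $U$, and a partition into $l$ parts.}
\KwOut{A score $\Gamma_J$ for every $J$, computed by the controller.}
The device samples $X\subseteq[l]$ with one query\;
\eIf{$b<t$}{
Choose $j\in[t]$ uniformly, and let $B$ be the union of $j$ buckets\;
The device reports whether $B$ meets $X$\;
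$\Gamma_J\leftarrow t\,c_j\,\kappa^{-j}\cdot\one[B\text{ meets }X\text{ and avoids }J]$\;
}{
Choose $tw\le b$ buckets. The device reports which of them meet $X$\;
$\Gamma_J\leftarrow\sum_{j=1}^tc_j\cdot\one[\text{one of the first }jw\text{ buckets meets }X\text{ and avoids }J]$\;
}
\end{algorithm}

\begin{lemma}\label{lem:score}
Fix the partition and a set $J$, and let $\gamma_J=\E\Gamma_J$. Then
\[
\frac\rho2\,\omega(J)\le\gamma_J\le\omega(J),\qquad|\Gamma_J|\le M,\qquad\E\Gamma_J^2\le2tM^2\gamma_J.
\]
\end{lemma}

\begin{proof}
The bound on $|\Gamma_J|$ follows from $\sum_j|c_j|\le9^t$ and $\kappa\ge1/2$. Condition on $X$, and put $\xi=1-(1-\frac1{2k})^{|X\setminus J|}$.

If $b<t$, let $Y=\xi$. A union of $j$ buckets meets $X$ and avoids $J$ with probability $\kappa^j(1-(1-Y)^j)$. If $b\ge t$, let $Y=1-(1-\kappa\xi)^w$. A single bucket meets $X$ and avoids $J$ with probability $\kappa\xi$, so the $j$th indicator has mean $1-(1-Y)^j$. In both cases
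\[
\E[\Gamma_J\mid X]=P(Y),\qquad\Pr[\Gamma_J\ne0\mid X]\le1-(1-Y)^t\le tY\le2tP(Y).
\]
The last step uses Lemma~\ref{lem:fejer} and $t\ge6$. This proves the bound on $\E\Gamma_J^2$.

If $X\subseteq J$, then $Y=0$ and $P(Y)=0$. Otherwise $\xi\ge1/(2k)$, and so $Y\ge1-e^{-w/(4k)}\ge\min\{\frac12,\frac w{8k}\}$. Lemma~\ref{lem:fejer} and \eqref{eq:tw} then give $\rho/2\le P(Y)\le1$. Averaging over $X$ gives the bounds on $\gamma_J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Let $\theta=\rho\epsilon^2/32$. The tester draws one random partition and runs
\[
q=\big\lceil36\,tM^2\theta^{-1}\ln(12\,l^k)\big\rceil=O\Big(\frac{k\log(2k)}{\epsilon^2\rho}\Big)\cdot2^{O(L)}
\]
independent sessions. It accepts if and only if the average score $\overline\Gamma_J$ is at most $3\theta/2$ for some $J$.

Put $s_J=\frac14\max\{\gamma_J,2\theta\}$. By Lemma~\ref{lem:score}, $2\E\Gamma_J^2+4Ms_J/3\le18tM^2s_J$. Fact~\ref{fact:bern} gives
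\[
\Pr\big[|\overline\Gamma_J-\gamma_J|\ge s_J\big]\le2\exp\Big(-\frac{q\theta}{36tM^2}\Big)\le\frac1{6\,l^k}.
\]
So with probability at least $5/6$, we have $|\overline\Gamma_J-\gamma_J|<s_J$ for all $J$. Suppose this happens, and apply Lemmas~\ref{lem:partition} and~\ref{lem:score}.

If $U$ is close, some $J$ has $\gamma_J\le\theta$, and hence $\overline\Gamma_J<3\theta/2$. If $U$ is far, then except with probability $1/6$ over the partition, every $J$ has $\gamma_J>2\theta$, and hence $\overline\Gamma_J>\frac34\gamma_J>3\theta/2$. The error probability is at most $1/3$. \qed

\section{Protocols at a Complex Intersection Density}\label{sec:rect}

For $p\in\mathbb C$, define weights on pairs $(x,y)\in\{0,1\}^2$ by
\[
\mu_p=\frac13\begin{pmatrix}1+p&1-p\\1-p&p\end{pmatrix},
\]
with rows indexed by $x$ and columns by $y$. For $p\in[0,1]$ this is a probability distribution. Both of its marginals are $\alpha=(\frac23,\frac13)$, whatever the value of $p$. For functions $f,g$ on $\{0,1\}^m$, write
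\[
\mu_p^{\otimes m}(f,g)=\sum_{x,y}\mu_p^{\otimes m}(x,y)f(x)g(y).
\]
When $m=1$ we write $f_0,f_1$ for the two values of $f$. With $\beta=(\frac13,\frac23)$, direct calculation gives
\begin{align}
\mu_0(f,g)&=\tfrac12f_0\,\E_\beta g+\tfrac12g_0\,\E_\beta f,\label{eq:mix}\\
\mu_p(f,g)&=\E_\alpha f\cdot\E_\alpha g+\tfrac{3p-1}9(f_0-f_1)(g_0-g_1).\label{eq:cov}
\end{align}
In this section $\|\cdot\|_2$ is the $L^2$ norm under $\alpha$ or a tensor power of $\alpha$, and
\[
0<\lambda\le\frac1{300},\qquad r=1+300\lambda\in(1,2].
\]

\subsection{One Coordinate}

\begin{lemma}\label{lem:twopoint}
For all $f,g:\{0,1\}\to[0,\infty)$,
\[
\frac{1-\lambda}2\Big[(f_0\,\E_\beta g)^r+(g_0\,\E_\beta f)^r\Big]+\lambda\big(\|f\|_2\|g\|_2\big)^r\le\mu_{3\lambda}(f^r,g^r).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\max f=\max g=1$. Put $F=f^r$, $G=g^r$, $u=F_0-F_1$ and $v=G_0-G_1$. Then $u,v\in[-1,1]$, $F_0=\min\{1,1+u\}$ and $G_0=\min\{1,1+v\}$. Let
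\[
\Delta=F_0v^2+G_0u^2.
\]

We first bound the term in square brackets. The function $s^r-\frac{r(r-1)}2s^2$ is convex on $[0,1]$. Also $\mathrm{Var}_\beta f=\frac29(f_0-f_1)^2$ and $|u|\le r|f_0-f_1|$. Jensen's inequality therefore gives
\[
\E_\beta F-(\E_\beta f)^r\ge\frac{r(r-1)}9(f_0-f_1)^2\ge\frac{r-1}{18}u^2,
\]
and similarly for $g$. By \eqref{eq:mix} and $(1-\lambda)(r-1)/36\ge8\lambda$,
\begin{equation}\label{eq:first}
\frac{1-\lambda}2\Big[(f_0\,\E_\beta g)^r+(g_0\,\E_\beta f)^r\Big]\le(1-\lambda)\mu_0(F,G)-8\lambda\Delta.
\end{equation}

Next we bound the product of norms. We have $\|f\|_2^r\le\|F\|_2\le1$. Since $\|F\|_2^2=(\E_\alpha F)^2+\frac29u^2$ and $\E_\alpha F\ge\frac13$, we also have $\|F\|_2\le\E_\alpha F+u^2/3$. The same holds for $G$. By \eqref{eq:cov}, $\E_\alpha F\cdot\E_\alpha G=\mu_0(F,G)+uv/9$. Hence
\begin{equation}\label{eq:second}
\big(\|f\|_2\|g\|_2\big)^r\le\E_\alpha F\cdot\E_\alpha G+\frac{u^2+v^2}3\le\mu_0(F,G)+\frac{u^2+v^2}2.
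\end{equation}

Again by \eqref{eq:cov}, $\mu_{3\lambda}(F,G)=\mu_0(F,G)+\lambda uv$. In view of \eqref{eq:first} and \eqref{eq:second}, it remains to show $(u-v)^2\le16\Delta$. By symmetry assume $u\le v$. If $u\ge-\frac12$, then $F_0,G_0\ge\frac12$, so $\Delta\ge(u^2+v^2)/2\ge(u-v)^2/4$. If $u<-\frac12$, we use $0\le v-u\le\min\{2,1+v\}\le2G_0$ to get
\[
\Delta\ge\frac{G_0}4\ge\frac{v-u}8\ge\frac{(v-u)^2}{16}.\qedhere
\]
\end{proof}

\subsection{Many Coordinates}

\begin{lemma}\label{lem:rect}
For all $f,g:\{0,1\}^m\to[0,\infty)$ and all complex $p$ with $|p|\le\lambda/3$,
\[
\big|\mu_p^{\otimes m}(f,g)\big|^r\le\mu_{3\lambda}^{\otimes m}(f^r,g^r).
\]
\end{lemma}

\begin{proof}
Give each coordinate $i$ an independent type $D_i\in\{1,2,3\}$, with probabilities $\frac{1-\lambda}2,\frac{1-\lambda}2,\lambda$. Obtain $f_D$ from $f$ by setting the coordinates of type $1$ to zero and averaging those of type $2$ under $\beta$. Obtain $g'_D$ from $g$ in the same way, with types $1$ and $2$ exchanged. Both are functions of the $m_D$ coordinates of type $3$. Define
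\[
\Phi_m(f,g)=\E_D\Big[\big(\|f_D\|_2\|g'_D\|_2\big)^r\Big].
\]

Since $\mu_p=(1-\lambda)\mu_0+\lambda\mu_{p/\lambda}$, equation \eqref{eq:mix} gives
\[
\mu_p^{\otimes m}(f,g)=\E_D\big[\mu_{p/\lambda}^{\otimes m_D}(f_D,g'_D)\big].
\]
Take an orthonormal basis $\{1,\chi\}$ of $L^2(\alpha)$ with $\chi$ real. By \eqref{eq:cov}, the bilinear form $\mu_{p/\lambda}$ is diagonal in this basis, with entries $1$ and $(3p/\lambda-1)/2$. Both have modulus at most $1$. Its tensor powers are thus diagonal with entries of modulus at most $1$. By Cauchy--Schwarz, the quantity inside the expectation has modulus at most $\|f_D\|_2\|g'_D\|_2$. Jensen's inequality now gives $|\mu_p^{\otimes m}(f,g)|^r\le\Phi_m(f,g)$.

We prove $\Phi_m(f,g)\le\mu_{3\lambda}^{\otimes m}(f^r,g^r)$ by induction on $m$. The case $m=1$ is Lemma~\ref{lem:twopoint}. For $m>1$, write $D=(D_1,D^*)$. For fixed $D^*$ and $s\in\{0,1\}$, put
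\[
\tilde f(s)=\|f(s,\cdot)_{D^*}\|_2,\qquad\tilde g(s)=\|g(s,\cdot)'_{D^*}\|_2.
\]
Then $\|f_D\|_2\le\|\tilde f_{D_1}\|_2$. This is an equality for $D_1\in\{1,3\}$, and it is the triangle inequality for $D_1=2$. Likewise $\|g'_D\|_2\le\|\tilde g'_{D_1}\|_2$. Using Lemma~\ref{lem:twopoint},
\[
\Phi_m(f,g)\le\E_{D^*}\Phi_1(\tilde f,\tilde g)\le\E_{D^*}\,\mu_{3\lambda}(\tilde f^r,\tilde g^r)=\sum_{s,s'}\mu_{3\lambda}(s,s')\,\Phi_{m-1}\big(f(s,\cdot),g(s',\cdot)\big).
\]
The weights $\mu_{3\lambda}(s,s')$ are nonnegative, so the induction hypothesis completes the proof.
\end{proof}

The acceptance probability of a $b$-bit protocol is a sum of at most $2^b$ nonnegative products. We use the lemma in the following form.

\begin{proposition}\label{prop:analytic}
Let $H(x,y)=\sum_{\tau=1}^Nf_\tau(x)g_\tau(y)$, where $f_\tau,g_\tau:\{0,1\}^m\to[0,\infty)$, and suppose $H\le1$ everywhere. Let $0<R\le1/900$. Then the polynomial
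\[
\Psi_H(p)=\sum_{x,y}\mu_p^{\otimes m}(x,y)H(x,y)
\]
satisfies $|\Psi_H(p)|\le N^{900R}$ for all complex $p$ with $|p|\le R$.
\end{proposition}

\begin{proof}
Take $\lambda=3R$, so that $r=1+900R$. At every point $(x,y)$ we have $\sum_\tau(f_\tau g_\tau)^r\le H\le1$. Since $\mu_{3\lambda}$ is a probability distribution, Lemma~\ref{lem:rect} gives $\sum_\tau|\mu_p^{\otimes m}(f_\tau,g_\tau)|^r\le1$. By H\"older's inequality, $|\Psi_H(p)|\le N^{1-1/r}\le N^{900R}$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Assume the hypotheses of Theorem~\ref{thm:main}(b). In this section set
\[
t=\lfloor10^{-10}L\rfloor.
\]
We will prove $q\ge2^t/10$, which gives the theorem with $c=10^{-10}$. At least one query is always needed, so assume $t\ge1$. Put
\[
\eta=3\epsilon^2,\qquad\delta=10^{-5}\rho,\qquad p_*=\frac{20}k,\qquad R=\frac{4t^2p_*}\delta=\frac{8\cdot10^6\,t^2}{\rho k}.
\]
From $t\le10^{-10}\sqrt{\rho k}$ and $tb\le10^{-10}\rho k$ we obtain
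\begin{equation}\label{eq:params}
R\le\frac1{900},\qquad900Rb\le t,\qquad\max\{b,t\}\le10^{-10}k.
\end{equation}

\subsection{Two Distributions of the Density}

\begin{lemma}\label{lem:priors}
There are probability distributions $\pi_\yes$ and $\pi_\no$ on $[0,R/4]$ with equal moments of orders $1,\dots,t$, such that $\pi_\yes(p\ne0)\le4\delta\eta$ and $\pi_\no(p=p_*)\ge\eta$.
\end{lemma}

\begin{proof}
Let $p_j=j^2p_*/\delta$ for $0\le j\le t$. Then $0<p_*<p_1$ and $p_t=R/4$. Let $\nu_j$ be the value at $p_*$ of the $j$th Lagrange basis polynomial for these nodes. Interpolating $p^s$ gives
\begin{equation}\label{eq:lagrange}
p_*^s=\sum_{j=1}^t\nu_jp_j^s\qquad(1\le s\le t).
\end{equation}
For $j\ge1$,
\[
|\nu_j|=\frac\delta{j^2}\prod_{i\in[t]\setminus\{j\}}\frac{i^2-\delta}{|i^2-j^2|}\le\frac\delta{j^2}\cdot\frac{2(t!)^2}{(t-j)!\,(t+j)!}\le\frac{2\delta}{j^2},
\]
so $\sum_{j\ge1}|\nu_j|\le4\delta$.

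For $j\ge1$, let $\pi_\yes$ put mass $\eta\max\{\nu_j,0\}$ on $p_j$, and let $\pi_\no$ put mass $\eta\max\{-\nu_j,0\}$ on $p_j$. Let $\pi_\no$ also put mass $\eta$ on $p_*$. Both put their remaining mass on $0$, which is possible because $\eta(1+4\delta)<1$. The moments agree by \eqref{eq:lagrange}.
\end{proof}

\subsection{The Hard Unitaries}

Let $\pi\in\{\pi_\yes,\pi_\no\}$ and $y\in\{0,1\}^k$. We define a distribution $\mathcal D_{\pi,y}$ on $x\in\{0,1\}^k$. First draw $p\sim\pi$. Then draw the bits of $x$ independently, with
\[
\Pr[x_i=1]=\begin{cases}p&\text{if }y_i=1,\\(1-p)/2&\text{if }y_i=0.\end{cases}
\]
If $y\sim\alpha^{\otimes k}$, then conditionally on $p$ the pair $(x,y)$ has law $\mu_p^{\otimes k}$.

We use $a=\lfloor k/4\rfloor$ \emph{address qubits} and $k$ \emph{data qubits}. All remaining qubits are idle. Let $d=2^a$, and let $Z^x$ apply the Pauli operator $Z$ to the data qubits in $x$. The ensemble $\mathcal E_\pi$ is generated as follows. Draw $y\sim\alpha^{\otimes k}$, then independent strings $x^{(1)},\dots,x^{(d)}\sim\mathcal D_{\pi,y}$, and independent Haar-random unitaries $V,W$ on the address qubits. Output
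\[
U=(V\otimes I)\Big(\sum_{z=1}^d|z\rangle\langle z|\otimes Z^{x^{(z)}}\Big)(W\otimes I).
\]

We first show that one query to $U$ behaves like one fresh sample. Call $A$ a \emph{one-query function} if
\[
A(U)=\|K\widetilde U\psi\|^2,\qquad\widetilde U=(I\oplus U\oplus U^\dagger\oplus U^T\oplus\overline U)\otimes I,
\]
for a fixed vector $\psi$ and a fixed operator $K$, each of norm at most $1$. By purification, the probability of any outcome of a quantum algorithm with one query has this form. Define
\[
f_A(x)=\E_V\,A(V\otimes Z^x)\in[0,1].
\]
This function does not depend on $y$ or $\pi$.

\begin{lemma}\label{lem:fresh}
There is an absolute constant $C$ such that, for every one-query function $A$ and every $y$,
\[
\E_{U\sim\mathcal E_\pi}\Big[\,\big|A(U)-\E_{x\sim\mathcal D_{\pi,y}}f_A(x)\big|\ \Big|\ y\Big]\le\frac C{\sqrt d}.
\]
\end{lemma}

\begin{proof}
Fix the strings $x^{(z)}$. We compare $U$ with $U_0=V\otimes Z^{x^{(z)}}$, where $z$ is uniform in $[d]$. The function $A$ is a polynomial of degree at most $2$ in the entries of its argument and their conjugates. The laws of $U$ and $U_0$ are invariant under a global phase. So only the constant term, and the products of an entry with a conjugated entry, contribute to the mean of $A$.

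The means of those products are the matrix entries of the averaged channel $\sigma\mapsto\E[U\sigma U^\dagger]$. Conjugating by a Haar-random unitary and averaging replaces the address register by $I/d$. Hence for both $U$ and $U_0$ this channel is
\[
\sigma\longmapsto\frac Id\otimes\frac1d\sum_{z=1}^dZ^{x^{(z)}}\,\Tr_{\mathrm{address}}(\sigma)\,Z^{x^{(z)}}.
\]
It follows that $\E_{V,W}A(U)=\frac1d\sum_zf_A(x^{(z)})$.

We have $|A(U)-A(U')|\le2\|U-U'\|_{\mathrm{op}}$. So $A(U)$ is $2$-Lipschitz in each of $V$ and $W$ for the Frobenius norm. By Fact~\ref{fact:haar}, its expected distance from $\frac1d\sum_zf_A(x^{(z)})$ is $O(1/\sqrt d)$. Given $y$, this last quantity is an average of $d$ independent variables in $[0,1]$. It has mean $\E_xf_A(x)$ and variance at most $1/d$.
\end{proof}

\begin{lemma}\label{lem:distance}
With probability at least $0.99$, a unitary from $\mathcal E_{\pi_\yes}$ is $\frac{\sqrt\rho}8\epsilon$-close to a quantum $k$-junta. With probability at least $0.99$, a unitary from $\mathcal E_{\pi_\no}$ is $\epsilon$-far from all quantum $k$-juntas.
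\end{lemma}

\begin{proof}
Let $U\sim\mathcal E_{\pi_\yes}$. Obtain $U'$ from $U$ by replacing each $x^{(z)}$ with $x^{(z)}\setminus y$. Since $\E|y|=k/3$, we have $|y|\ge a$ with probability $1-o(1)$. In that case $U'$ acts on at most $a+k-|y|\le k$ qubits. Taking the trace shows that $\dist(U,U')^2$ is the fraction of addresses $z$ for which $x^{(z)}$ meets $y$. A string drawn with $p=0$ avoids $y$, so this fraction has mean at most $4\delta\eta=12\delta\epsilon^2$. By Markov's inequality it exceeds $\rho\epsilon^2/64$ with probability at most $768\,\delta/\rho<0.008$.

Now let $U\sim\mathcal E_{\pi_\no}$. The complement of any set of $k$ qubits contains an address qubit or at least $a$ data qubits. By Lemma~\ref{lem:close} and monotonicity, it suffices to show that every address qubit, and every set of $a$ data qubits, has influence greater than $2\epsilon^2$.

For an address qubit $i$, the map $A(U)=\Inf_U[\{i\}]$ is a one-query function. All Pauli strings have the same expected weight in a Haar-random unitary, so $f_A\equiv3/4$. By Lemma~\ref{lem:fresh}, Markov's inequality and a union bound, all address qubits have influence greater than $1/2\ge2\epsilon^2$, except with probability $O(k/\sqrt d)=o(1)$.

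For the data qubits, write $U=\sum_x(V\Pi_xW)\otimes Z^x$, where $\Pi_x$ projects onto the addresses $z$ with $x^{(z)}=x$. The Pauli strings with data part $Z^x$ have total weight $\Tr(\Pi_x)/d$. So for a set $S$ of $a$ data qubits, $\Inf_U[S]$ is the fraction of $z$ for which $x^{(z)}$ meets $S$. When $p=p_*$, each bit of $x$ equals $1$ with probability at least $p_*$. Since $a\ge k/5$, for every $y$ this fraction has mean at least
\[
\eta\big(1-(1-p_*)^a\big)\ge3\epsilon^2(1-e^{-4})>2.9\,\epsilon^2.
\]
By the Chernoff bound, some such $S$ has influence at most $2\epsilon^2$ with probability at most $2^ke^{-\Omega(\epsilon^2d)}$. This is $o(1)$, because $\epsilon^2d\ge2^{k/20-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Take a $q$-query tester of bandwidth $b$. We may move the controller's private randomness into the shared string. By Lemma~\ref{lem:distance}, the tester's acceptance probabilities on $\mathcal E_{\pi_\yes}$ and $\mathcal E_{\pi_\no}$ differ by more than $0.3$. Fix a shared string for which this remains true.

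Session $i$ has at most $2^b$ possible transcripts. For a transcript $\tau$, let $A_{i,\tau}(U)$ be the probability that the device sends its bits of $\tau$ when it is fed the controller's bits of $\tau$. With those bits hard-wired, the device is a one-query algorithm. So $A_{i,\tau}$ is a one-query function, and we write $f_{i,\tau}=f_{A_{i,\tau}}$. Given the history $h$ of earlier sessions, let $B_\tau(h)\in\{0,1\}$ indicate whether the controller's responses are consistent with $\tau$. Then
\[
\Pr[\text{session }i\text{ has transcript }\tau\mid h,U]=A_{i,\tau}(U)\,B_\tau(h).
\]

\paragraph{Replacing the unitary by fresh samples.}
Define an \emph{ideal process} for $\pi$. It draws $y\sim\alpha^{\otimes k}$ once. In each session it gives the device the oracle $V\otimes Z^x$, with a fresh Haar-random $V$ and a fresh $x\sim\mathcal D_{\pi,y}$. Given $y$ and $h$, the transcript $\tau$ now has probability $\E_x[f_{i,\tau}(x)]\,B_\tau(h)$.

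Fix $y$ and $U$, and couple the real and ideal processes one session at a time. The total variation distance between their complete histories is at most
\[
\sum_{i=1}^q\sum_\tau\big|A_{i,\tau}(U)-\E_{x\sim\mathcal D_{\pi,y}}f_{i,\tau}(x)\big|.
\]
By Lemma~\ref{lem:fresh}, this has mean at most $Cq2^b/\sqrt d$. By \eqref{eq:params} and $d\ge2^{k/4-1}$, that is at most $q2^{-t}$ for large $k$.

\paragraph{Changing one session at a time.}
For $0\le i\le q$, consider the ideal process that uses $\pi_\no$ in the first $i$ sessions and $\pi_\yes$ in the rest, with the same $y$ throughout. Let $P_i$ be its acceptance probability. The processes for $i-1$ and $i$ differ only in session $i$.

Let $H(x,y)\in[0,1]$ be their common acceptance probability when the hidden string is $y$ and session $i$ is run with the string $x$. Then $H(x,y)=\sum_\tau f_{i,\tau}(x)g_\tau(y)$, where
\[
g_\tau(y)=\sum_{h:\,B_\tau(h)=1}\Pr[h\mid y]\cdot\Pr[\text{the run continued from }(h,\tau)\text{ accepts}\mid y]\ge0.
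\]
Given the density $p$ drawn in session $i$, the pair $(x,y)$ has law $\mu_p^{\otimes k}$. Therefore
\[
P_{i-1}=\E_{p\sim\pi_\yes}\Psi_H(p),\qquad P_i=\E_{p\sim\pi_\no}\Psi_H(p).
\]
By Proposition~\ref{prop:analytic} and \eqref{eq:params}, $|\Psi_H(p)|\le2^{900Rb}\le2^t$ on the disc $|p|\le R$. By Cauchy's estimate, the coefficient of $p^s$ in $\Psi_H$ has modulus at most $2^tR^{-s}$. By Lemma~\ref{lem:priors}, the $s$th moments of $\pi_\yes$ and $\pi_\no$ are equal for $s\le t$, and they differ by at most $(R/4)^s$ for $s>t$. Hence
\[
|P_i-P_{i-1}|\le2^t\sum_{s>t}4^{-s}\le2^{-t}.
\]

Summing over $i$ gives $|P_q-P_0|\le q2^{-t}$. Adding the error of the ideal process for each of the two ensembles, we obtain $0.3\le3q2^{-t}$. Thus $q\ge2^t/10$. \qed

\begin{thebibliography}{BJKS04}

\bibitem[ACT20]{ACT20} J.~Acharya, C.~L. Canonne and H.~Tyagi. Inference under information constraints II: Communication constraints and shared randomness. \emph{IEEE Transactions on Information Theory}, 2020.

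\bibitem[AS07]{AS07} A.~At{\i}c{\i} and R.~A. Servedio. Quantum algorithms for learning and testing juntas. \emph{Quantum Information Processing}, 2007.

\bibitem[BCE+19]{BCE19} E.~Blais, C.~L. Canonne, T.~Eden, A.~Levi and D.~Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. \emph{ACM Transactions on Computation Theory}, 2019.

\bibitem[Bec75]{Bec75} W.~Beckner. Inequalities in Fourier analysis. \emph{Annals of Mathematics}, 1975.

\bibitem[BGY26]{BGY26} J.~Bao, M.~Gao and P.~Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

\bibitem[BJKS04]{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 2004.

\bibitem[BLY+26]{BLY26} Z.~Bao, Y.~Liu, P.~Yao, Z.~Ye and J.~Zhang. Efficient non-adaptive quantum algorithms for tolerant junta testing. In \emph{SOSA}, 2026. arXiv:2508.17306.

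\bibitem[CDL+24]{CDL24} X.~Chen, A.~De, Y.~Li, S.~Nadimpalli and R.~A. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. In \emph{SODA}, 2024.

\bibitem[CLL24]{CLL24} Z.~Chen, L.~Li and J.~Luo. Tolerant quantum junta testing. arXiv:2411.02244, 2024.

\bibitem[CNY23]{CNY23} T.~Chen, S.~Nadimpalli and H.~Yuen. Testing and learning quantum juntas nearly optimally. In \emph{SODA}, 2023.

\bibitem[DF20]{DF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{STOC}, 2020.

\bibitem[DSW26]{DSW26} M.~Doosti, R.~Sweke and C.~Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962, 2026.

\bibitem[Kla10]{Kla10} H.~Klauck. A strong direct product theorem for disjointness. In \emph{STOC}, 2010.

\bibitem[KS92]{KS92} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 1992.

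\bibitem[LN90]{LN90} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 1990.

\bibitem[MM13]{MM13} E.~S. Meckes and M.~W. Meckes. Spectral measures of powers of random matrices. \emph{Electronic Communications in Probability}, 2013.

\bibitem[MO10]{MO10} A.~Montanaro and T.~J. Osborne. Quantum Boolean functions. \emph{Chicago Journal of Theoretical Computer Science}, 2010.

\bibitem[NP24]{NP24} S.~Nadimpalli and S.~Patel. Optimal non-adaptive tolerant junta testing via local estimators. In \emph{STOC}, 2024.

\bibitem[PRR06]{PRR06} M.~Parnas, D.~Ron and R.~Rubinfeld. Tolerant property testing and distance approximation. \emph{Journal of Computer and System Sciences}, 2006.

\bibitem[Raz92]{Raz92} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 1992.

\bibitem[SVW16]{SVW16} J.~Steinhardt, G.~Valiant and S.~Wager. Memory, communication, and statistical queries. In \emph{COLT}, 2016.

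\bibitem[TY26]{TY26} A.~Tal and W.~Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194, 2026.

\bibitem[Wan11]{Wan11} G.~Wang. Property testing of unitary operators. \emph{Physical Review A}, 2011.

\bibitem[WY19]{WY19} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 2019.

\end{thebibliography}

\appendix
\section{Proof of Corollary~\ref{cor:poly}}\label{app:cor}

(a) A tester for one value of $\rho$ also works for all smaller values, so we may assume $\rho\ge1/k$. By Theorem~\ref{thm:main}, polynomially many queries then suffice if and only if $L=O(\log k)$. The definition of $L$ gives $\rho k=L\cdot\max\{L,b\}$, so this is equivalent to $\rho k=O((b+\log k)\log k)$.

(b) A tester with memory $b$ has bandwidth $2b$, so the condition is necessary by (a).

For the upper bound, let $\rho\le1/k$ and use the random partition of Lemma~\ref{lem:partition}. Put $a_0=\Pr[|X|>k]$, and for $i\in[l]$ put $a_i=\Pr[i\in X\text{ and }|X|\le k]$. The sum $a_0+\sum_{i\in[l]\setminus J}a_i$ is the mean of a variable that is $0$ when $X\subseteq J$ and lies in $[1,k]$ otherwise. So it lies between $\omega(J)$ and $k\,\omega(J)$.

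Let $\Lambda$ be the minimum of this sum over $J$. By Lemma~\ref{lem:partition}, $\Lambda\le\epsilon^2/32$ if $U$ is close, and $\Lambda>\epsilon^2/8$ with probability at least $5/6$ if $U$ is far. The sum of the $k$ largest of $a_1,\dots,a_l$ equals $\min_{s\in[0,1]}\big(ks+\sum_{i\in[l]}\max\{a_i-s,0\}\big)$. Hence
\[
\Lambda=\max_{s\in[0,1]}\Big(a_0+\sum_{i=1}^l\min\{a_i,s\}-ks\Big).
\]

The expression being maximized is $l$-Lipschitz in $s$. The tester lets $s$ run over a grid of width at most $\epsilon^2/(100l)$. For each $s$ it estimates $a_0,\dots,a_l$ one after another from fresh samples, each to within $\epsilon^2/(100l)$. By the Chernoff bound, $\mathrm{poly}(k)$ queries make all the estimates accurate with probability at least $5/6$. The resulting estimate of $\Lambda$ has error at most $3\epsilon^2/100$, which is less than half the gap between the two cases. Between queries the tester stores one counter, a running sum and a running maximum. These take $O(\log k)$ bits. \qed

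\end{document}
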